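\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Identification and Root-$n$ Estimation of Latent Classes from the Conditional Mean in Semiparametric Class-Specific Index Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

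\begin{abstract}
Class-specific index regression gives each latent class its own index and passes all indices through one unknown response function. We ask whether the regression function of the observed data determines the classes. The membership probabilities are nonparametric, and the covariates with class-invariant effects have full support. Some unknown direction moves their index without changing membership. Under a necessary irreducibility condition, we find all models that share a given regression function. Among response functions with a limit at infinity, identification holds exactly when the time--frequency shifts of the response function at any two frequencies are linearly independent. The only non-oscillating functions that fail are the exponential polynomials. Thus the identity and the exponential fail, while the logistic and probit functions succeed without being known. Under further regularity conditions, a minimum distance method selects the number of classes consistently and estimates the index coefficients at the $\sqrt{n}$ rate. No error distribution is modeled, the classes may overlap, and one binary response per subject suffices.
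\end{abstract}

\section{Introduction}\label{sec:intro}

In many applications a population consists of unobserved groups that respond differently to the same covariates. Switching regressions \citep{quandt} and mixtures of experts \citep{jacobs} describe such populations parametrically. The semiparametric class-specific index model (CSIM) of \citet{teng26} requires only that each class mean be a common unknown function of a class-specific index. Class membership is described through sufficient dimension reduction \citep[SDR;][]{li91}. Those authors note that averaging over the classes raises identifiability issues. They work instead with subject-specific coefficients, and their theory is local to a shrinking neighborhood of the true coefficients, within which the labels are already determined.

This leaves open whether the averaged model carries enough information to find the classes. The question matters in the marketing and clinical settings that motivated the CSIM. When the response records a purchase or a recovery, its conditional mean is its entire conditional distribution. When the response is an amount or a cell count, classes inferred from the shape of the residuals may reflect only skewness or heteroscedasticity. Classes inferred from the mean are free of that ambiguity.

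We show that the mean usually suffices, and we characterize the exceptions. Theorem~\ref{thm:char} states that identification is equivalent to a linear independence property of the response function. This is the property studied by \citet{hrt} in time--frequency analysis, restricted to two frequencies. Theorem~\ref{thm:tame} decides the property for every non-oscillating response function. Theorem~\ref{thm:number} identifies the number of classes and also covers bounded response functions of arbitrary shape. Theorem~\ref{thm:est} provides consistent class number selection and $\sqrt n$-consistent estimation by global minimization.

Most identification results for semiparametric mixtures of regressions use the response distribution. \citet{hunter} and \citet{kitamura} assume errors independent of the covariates, \citet{aragam} add a point at which the components are separated, and \citet{xiang} assume normal errors. For binary responses with constant membership probabilities, \citet{lzb} treat the known logistic function. \citet{auder} recover an unknown response function when the class slope vectors are linearly independent, which excludes classes that differ only in their intercepts.

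Closest to our setting is the work of \citet{henry}. They assume that a known variable shifts the membership probabilities and leaves the components unchanged. They obtain partial identification of a $k$-class mixture, within a space of dimension $k(k-1)$. We obtain point identification from the common response function, and the exclusion restriction need not be known. The last step of our identification proof adapts the cross-relation argument and the no-common-zero condition of blind multichannel identification \citep{xu}. The main new work is to show that competing models must have the same index and a common excluded direction.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:ident} gives the identification results. Section~\ref{sec:est} treats estimation. Section~\ref{sec:ex} applies the results to the specifications of \citet{teng26}, and Section~\ref{sec:concl} lists what remains open. Notation, assumptions, and proofs are collected in the Appendix.

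\section{The Mixture Form of Class-Specific Index Regression}\label{sec:model}

Let $Y$ be a response and $C\in\{1,\dots,k\}$ a latent class. Let $X\in\R^p$ contain continuous covariates with class-invariant coefficients, and let $W\in\cW$ contain all other covariates. The set $\cW$ may be a single point. We write the CSIM as
\begin{align}
\E[Y\mid W=w,X=x,C=c]=m\big(a_c(w)+\gamma^\top x\big),\label{csim}
\end{align}
where $m:\R\to\R$ is continuous and unknown. In model (2.2) of \citet{teng26} the intercepts $a_c(w)$ are affine in $w$. Here they are arbitrary. The membership probabilities $\pi_c(w,x)=P(C=c\mid W=w,X=x)$ are unknown and continuous in $x$. The observable regression function is
\begin{align}
\mu(w,x)=\sum_{c=1}^k\pi_c(w,x)\,m\big(a_c(w)+\gamma^\top x\big).\label{mean}
\end{align}
We suppose that $X$ has full support given $W$, and we regard $\mu$ as known on $\cW\times\R^p$.

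Call $\eta\in\R^p$ a \emph{neutral direction} if
\begin{align}
\gamma^\top\eta=1\quad\text{and}\quad\pi_c(w,x+t\eta)=\pi_c(w,x)\ \text{ for all }c,w,x,\text{ and }t\in\R.\label{neutral}
\end{align}
Under the SDR model, $\pi_c$ is a function of $A_1^\top w+A_2^\top x$. A neutral direction then exists whenever $\gamma$ lies outside the column space of $A_2$. A \emph{representation} of $\mu$ is any expression (\ref{mean}), with any finite number of classes, that has a neutral direction. Different representations may have different neutral directions.

Let $\cR$ be the ring of finitely supported complex measures on $\R$ under convolution. It has no zero divisors, because the largest support points add under convolution. For $D\in\cR$ and a function $g$, put
\begin{align*}
(Dg)(v)=\sum_aD\{a\}\,g(v+a)\quad\text{and}\quad\chi_D(\zeta)=\sum_aD\{a\}\,e^{a\zeta},\quad\zeta\in\mathbb{C}.
\end{align*}
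The conditional law of the latent intercept is $\Pi_{w,x}=\sum_c\pi_c(w,x)\delta_{a_c(w)}$. It records the classes without their labels, and $\mu(w,x)=(\Pi_{w,x}m)(\gamma^\top x)$. We denote a representation by $(\gamma,m,\Pi)$.

Two operations leave $\mu$ unchanged. A \emph{rescaling} replaces $(\gamma,a_c,m)$ by $(b\gamma,ba_c,m(\cdot/b))$ for some $b\ne0$. A representation $(\gamma,\wt m,\wt\Pi)$ is a \emph{splitting} of $(\gamma,m,\Pi)$ if there is a real $\nu\in\cR$ of total mass one such that
\begin{align}
\wt\Pi_{w,x}=\nu*\Pi_{w,x}\ \text{ for all }(w,x),\qquad m=\nu\wt m.\label{split}
\end{align}
When $\nu$ is a point mass, this is a change of location. When $\nu$ is a probability measure, every class is subdivided by an extra random intercept that is independent of the class and the covariates. Such subdivisions cannot be excluded. For example, if $m$ is bounded and $\nu=(2\delta_0+\delta_b)/3$, then (\ref{split}) holds with $\wt m=\frac32\sum_{j\ge0}(-\frac12)^jm(\cdot+jb)$. That representations with different numbers of classes can coexist was noted for a related model by \citet{teng25}.

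A representation is \emph{irreducible} if the entire functions $\chi_{\Pi_{w,x}}$, $(w,x)\in\cW\times\R^p$, have no common zero. This holds if, for some $w$, the functions $\pi_1(w,\cdot),\dots,\pi_k(w,\cdot)$ are linearly independent, since the span of the $\Pi_{w,x}$ then contains a point mass. For two classes it is enough that $\pi_1$ varies with $x$.

\begin{rem}
Irreducibility is necessary for identification up to rescaling and splitting. If $\zeta$ is a common zero, then adding $\mathrm{Re}\,e^{\zeta v}$ to $m(v)$ changes neither $\Pi$ nor $\mu$.
\end{rem}

\section{Identification from the Conditional Mean}\label{sec:ident}

\subsection{Characterizing the Identifying Response Functions}

Call $m$ \emph{identifying} if the following holds for all $p$ and $\cW$: whenever $(\gamma,m,\Pi)$ is irreducible, every representation with the same regression function is, after rescaling, a splitting of $(\gamma,m,\Pi)$. The competing representation is subject to no further condition.

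The relevant property of $m$ is that, for all $D_1,D_2\in\cR$ and all real $\theta\ne0$,
\begin{align}
(D_1m)(v)=e^{\ii\theta v}(D_2m)(v)\ \text{ for all }v\quad\Longrightarrow\quad D_1=D_2=0.\label{tf}
\end{align}
Equivalently, the functions $m(v+a)$ and $e^{\ii\theta v}m(v+a)$, $a\in\R$, are linearly independent. The case $D_2=0$ says that the translates of $m$ are linearly independent.

\begin{thm}\label{thm:char}
Let $m$ be continuous and have a limit in $[-\infty,\infty]$ as $v\to\infty$. Then $m$ is identifying if and only if it satisfies (\ref{tf}).
\end{thm}
\begin{proof}See Appendix~\ref{app:char}.\end{proof}

Frequencies enter for the following reason. If two representations disagree about the neutral direction, then the membership probabilities must solve a difference equation along a line. A bounded nonconstant solution has a periodic component, and that component produces a relation of the form in (\ref{tf}). Conversely, each such relation yields two models with sinusoidal membership probabilities and the same mean.

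\citet{hrt} conjectured that distinct time--frequency shifts of a nonzero square-integrable function are always linearly independent. Cases on two parallel lines were proved by \citet{dz} and \citet{guan}, and the general conjecture was disproved by \citet{faulhuber}. Response functions are rarely square integrable, so we verify (\ref{tf}) directly. As in \citet{bb}, we use behavior at infinity.

Call a continuous $m$ \emph{non-oscillating} if every real polynomial in finitely many translates of $m$ is eventually positive, eventually negative, or eventually zero as $v\to\infty$. This holds if, on some right half-line, $m$ is built from algebraic functions, $\exp$, $\log$, and the normal distribution function. Such functions are definable in an o-minimal structure \citep{wilkie}, so the sets on which these polynomials have a given sign are, on a half-line, finite unions of points and intervals.

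\begin{thm}\label{thm:tame}
A non-oscillating response function is identifying if and only if it is not of the form $\sum_{j=1}^Jq_j(v)e^{\lambda_jv}$ with real $\lambda_j$ and polynomials $q_j$.
\end{thm}
\begin{proof}See Appendix~\ref{app:tame}.\end{proof}

The logistic, probit, complementary log--log, and softplus response functions are therefore identifying. The identity, the square, and the exponential are not.

\subsection{Identifying the Number of Classes}

Assumption A1 is the limit condition of Theorem~\ref{thm:char}, and A2 is (\ref{tf}). The alternative assumption A3 requires that $m$ be bounded and nonconstant and that the membership probabilities converge along rays. It allows $m$ to be any continuous distribution function. Assumption A4 requires distinct intercepts and linearly independent membership probabilities at one value of $w$.

\begin{thm}\label{thm:number}
Let $(\gamma,m,\Pi)$ be an irreducible representation with $k$ classes that satisfies A1 and either A2 or A3.
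\begin{itemize}
\item[(i)] Every representation of the same $\mu$ satisfies, after rescaling, $\wt\gamma=\gamma$ and (\ref{split}) for some $\nu$.
\item[(ii)] That representation is irreducible if and only if $\nu$ is a point mass.
\item[(iii)] Under A4, it has at least $k+|\supp\nu|-1$ classes.
\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:number}.\end{proof}

Hence $\mu$ has exactly one irreducible representation, up to location and scale. Under A4, this is also the only representation with the fewest classes.

\begin{rem}\label{rem:need}
The remaining structure cannot simply be dropped.
\begin{itemize}
\item[(a)] Without a neutral direction, take $m$ strictly increasing and $k=2$. The intercepts can be moved farther apart and $\pi_1$ adjusted pointwise to restore $\mu$.
\item[(b)] If the index has bounded range, the $k$ relevant arcs of $m$ can be placed on disjoint intervals at arbitrarily large distances. However, if the response functions and membership probabilities of both representations are real analytic, then agreement of $\mu$ on an open set of $x$ implies agreement on $\R^p$.
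\item[(c)] Without a class-invariant slope, the index and the membership model can exchange roles. For logistic $m$, the two-class mean $m(x_2)m(x_1)+\{1-m(x_2)\}m(-x_1)$ is symmetric in $(x_1,x_2)$.
\end{itemize}
\end{rem}

\section{Estimation and Class Number Selection}\label{sec:est}

Let $\{(W_i,X_i,Y_i)\}_{i=1}^n$ be a random sample, with $\cW$ finite and $p\ge2$. Fix $w_0\in\cW$, a constant $B\ge1$, and an integer $r\ge(p+1)/2$. Let $\Theta_k$ consist of the $k$-class parameters $\vartheta=(\gamma,\eta,a,m,\pi)$ that satisfy (\ref{neutral}) and
\begin{gather*}
\gamma_1=1,\quad\|\gamma\|\le B,\quad\|\eta\|\le B,\quad a_1(w_0)=0,\quad-B\le a_1(w)\le\dots\le a_k(w)\le B,\\
|m^{(j)}(v)|\le B(1+|v|)^B\ \ (0\le j\le r),\qquad|\partial_x^\alpha\pi_c(w,x)|\le B\ \ (|\alpha|\le r).
\end{gather*}
Derivatives of order $r$ are understood in the weak sense. The constraints fix location and scale, and they label the classes by the order of their intercepts at each $w$.

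Write $\mu_\vartheta$ for (\ref{mean}), and let $\omega(x)=\exp(-\|x\|^2)$ and $R_i(\vartheta)=\{Y_i-\mu_\vartheta(W_i,X_i)\}\omega(X_i)$. We use an integrated conditional moment criterion in the spirit of \citet{bierens} and \citet{dl}:
\begin{align}
\Delta_n^2(\vartheta)=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^nR_i(\vartheta)R_j(\vartheta)\,I(W_i=W_j)\,e^{-\|X_i-X_j\|}.\label{crit}
\end{align}
Let $\wh\vartheta_k$ minimize (\ref{crit}) over $\Theta_k$, and let $\hat k$ minimize
\begin{align*}
\mathrm{IC}(k)=\Delta_n^2\big(\wh\vartheta_k\big)+\frac{k\log n}{n},\quad k\ge1.
\end{align*}
The estimator is $\wh\vartheta_{\hat k}=(\wh\gamma,\wh\eta,\wh a,\wh m,\wh\pi)$. It requires no shrinking bandwidth and no upper bound on $k$. True values carry the superscript $\oo$, and $\cN$ denotes the affine space of true neutral directions.

One further condition on the response function plays the role of a nonsingular information matrix. For $D_0,D_1,D_2\in\cR$, we require that
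\begin{align}
(D_0m)(v)+v\,(D_1m)(v)+(D_2m')(v)=0\ \text{ for all }v\quad\Longrightarrow\quad D_0=D_1=D_2=0.\label{first}
\end{align}
Appendix~\ref{app:ass} verifies this for the logistic and probit functions.

\begin{thm}\label{thm:est}
Under assumptions B1--B3, $P(\hat k=k^\oo)\to1$ as $n\to\infty$. On the event $\{\hat k=k^\oo\}$,
\begin{align*}
\|\wh\gamma-\gamma^\oo\|+\max_{c,w}|\wh a_c(w)-a_c^\oo(w)|+\dist(\wh\eta,\cN)=O_p\big(n^{-1/2}\big),
\end{align*}
and $\wh m$ and $\wh\pi$ converge in probability to $m^\oo$ and $\pi^\oo$, uniformly on compact sets.
\end{thm}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

This is the rate available in a regular parametric model with observed labels. Although Theorem~\ref{thm:char} uses the behavior of $m$ at infinity, the rate comes from a local inequality proved with compactly supported test functions (Lemma~\ref{lem:stab}). No condition on the tails of $X$ is needed.

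\section{Examples}\label{sec:ex}

Both simulation designs of \citet{teng26} use $m(v)=(v+5)^{3/5}$. By Theorem~\ref{thm:tame}, every continuous extension of this function to $\R$ is identifying. Take $X$ to be the four normal covariates. Membership depends on $X$ through one direction, which is not parallel to $\gamma$, so a neutral direction exists. The two-class design satisfies A4.

In the three-class design $\pi_2\equiv0.3$, so A4 fails. In the baseline category the intercepts are $0$, $1.5$, and $3$, up to a common shift. With $z=e^{1.5\zeta}$,
\begin{align*}
\chi_{\Pi_{w,x}}(\zeta)=\pi_1(w,x)(1-z^2)+0.3z+0.7z^2.
\end{align*}
Since $\pi_1$ varies, a common zero would require $z=\pm1$ and $0.3z+0.7z^2=0$, which is impossible. Both designs are thus irreducible and are identified by their regression functions alone.

In the customer segmentation analysis of that paper, the fitted response function is close to linear. Exact linearity is one of the exceptional cases. For $m(v)=v$, $k=2$, and $a_1=0$, the mean depends on $(a_2,\pi_2)$ only through $a_2\pi_2$. Determining the classes then requires information beyond the mean.

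In the clinical analysis, $w$ includes a binary treatment. When Theorem~\ref{thm:number} applies, it determines the intercepts and membership probabilities within each arm. A class-specific treatment coefficient also requires matching classes across arms. If membership does not depend on treatment and the functions $\pi_c$ are distinct, these functions provide the matching. If membership may depend freely on treatment, every matching gives the same $\mu$.

\section{Concluding Remarks and Future Challenges}\label{sec:concl}

A common response function and a dimension reduction for class membership together allow latent classes to be read from a regression function. Among non-oscillating response functions, only the exponential polynomials prevent this.

Several questions remain. We do not know whether the limit condition in Theorem~\ref{thm:char} can be removed. It is used only to identify $\gamma$. Theorem~\ref{thm:est} gives a rate but no limiting distribution or efficiency bound, and we have not studied how to compute the minimizer of the nonconvex criterion (\ref{crit}). Finally, a theory for models in which every slope is class-specific would have to account for the symmetry in Remark~\ref{rem:need}(c).

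\appendix
\section*{Appendix}

\section{Summary of Notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Description\\
\midrule
$m$, $\gamma$, $a_c(w)$ & Response function, class-invariant slope, and class intercepts\\
$\pi_c(w,x)$, $\Pi_{w,x}$ & Membership probabilities and conditional law of the intercept\\
$\mu$ & Observable regression function (\ref{mean})\\
$\eta$, $\cN$ & A neutral direction and the set of true neutral directions\\
$\cR$ & Finitely supported complex measures on $\R$\\
$Dg$, $\chi_D$ & Difference operator and exponential sum defined by $D\in\cR$\\
$\Theta_k$ & Parameter space with $k$ classes\\
$\Delta_n$, $\Delta$ & Sample criterion (\ref{crit}) and population criterion (\ref{pop})\\
\bottomrule
\end{tabular}
\end{center}

\section{Assumptions}\label{app:ass}

\subsection{Assumptions for Identification}
\begin{itemize}
\item[A1.] $m(v)$ has a limit in $[-\infty,\infty]$ as $v\to\infty$.
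\item[A2.] $m$ satisfies (\ref{tf}).
\item[A3.] $m$ is bounded and nonconstant, and $\lim_{t\to\infty}\pi_c(w,x+tu)$ exists for all $c$, $w$, and $x,u\in\R^p$.
\item[A4.] For some $w$, the intercepts $a_1(w),\dots,a_k(w)$ are distinct and $\pi_1(w,\cdot),\dots,\pi_k(w,\cdot)$ are linearly independent.
\end{itemize}
Assumption A1 holds for every eventually monotone function. The limits in A3 exist, for example, under multinomial logistic membership.

\subsection{Assumptions for Estimation}
\begin{itemize}
\item[B1.] $\E[Y^2]<\infty$, and $(W,X)$ has a density $f(w,x)$ on $\cW\times\R^p$ that is positive and $r$ times continuously differentiable in $x$.
\item[B2.] $\mu=\mu_{\vartheta^\oo}$ for some $\vartheta^\oo\in\Theta_{k^\oo}$ that satisfies A1, either A2 or A3, and the condition in A4 at every $w$.
\item[B3.] $m^\oo$ satisfies (\ref{first}).
\end{itemize}

For logistic $m$, the identity in (\ref{first}) extends meromorphically to $\mathbb{C}$. At the points $v=-a+(2j+1)\pi\ii$, $j\in\mathbb{Z}$, only the terms with shift $a$ are singular. The double poles give $D_2\{a\}=0$. The residues then give $D_0\{a\}+vD_1\{a\}=0$ at all these points, so $D_0\{a\}=D_1\{a\}=0$.

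For the normal distribution function $\Phi$ with density $\phi$, suppose that the $D_j$ are not all zero. Let $a$ be the largest point of their supports and put $t=-(v+a)$. Divide the identity by $\phi(t)$ and let $t\to\infty$. The terms with smaller shifts are exponentially small. Since $\Phi(-t)/\phi(t)=t^{-1}-t^{-3}+O(t^{-5})$, the remaining terms equal
\begin{align*}
\big(D_2\{a\}-D_1\{a\}\big)+\big(D_0\{a\}-aD_1\{a\}\big)t^{-1}+D_1\{a\}t^{-2}+O(t^{-3}).
\end{align*}
All three masses at $a$ must vanish, a contradiction.

\section{Technical Lemmas}

We use four classical results. An exponential sum is a finite linear combination of functions $e^{\lambda\zeta}$ with $\lambda\in\mathbb{C}$, and $C(\R)$ is the space of continuous complex functions under locally uniform convergence.
\begin{itemize}
\item[(F1)] If a quotient of two exponential sums is entire, then it is an exponential sum \citep{ritt}.
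\item[(F2)] Every nonzero closed translation-invariant subspace of $C(\R)$ contains a function $e^{\zeta v}$ \citep{schwartz}.
\item[(F3)] Every finite-dimensional translation-invariant subspace of $C(\R)$ is spanned by functions $v^je^{\zeta v}$ \citep{ak}.
\item[(F4)] If a continuous function is eventually of one sign and its Laplace transform has a finite abscissa of convergence $\sigma$, then $\sigma$ is a singular point of the transform \citep[Chapter II, Theorem 5b]{widder}.
\end{itemize}

Fix a free ultrafilter on the positive integers. For bounded $g\in C(\R)$ and $\theta\in\R$, let $M_\theta(g)$ be the limit along it of $N^{-1}\int_0^Ne^{-\ii\theta t}g(t)\,dt$. Then $M_\theta$ is linear, $M_0(1)=1$, and
\begin{align}
M_\theta\big(g(\cdot+v)\big)=e^{\ii\theta v}M_\theta(g).\label{shift}
\end{align}
If $g(t)$ converges as $t\to\infty$, then $M_\theta(g)=0$ for all $\theta\ne0$.

\begin{lem}\label{lem:const}
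Let $g\in C(\R)$ be bounded, with $Dg=0$ for some nonzero $D\in\cR$. If $M_\theta(g)=0$ for all $\theta\ne0$, then $g$ is constant.
\end{lem}

\begin{proof}
The distributional Fourier transform of $g$ is supported in the discrete set $\{\theta\in\R:\chi_D(\ii\theta)=0\}$. Let $\varphi$ be a Schwartz function with integral one and compactly supported Fourier transform. The Fourier transform of $g*\varphi$ has finite support. Being bounded, $g*\varphi$ is therefore a finite sum $\sum_\theta b_\theta e^{\ii\theta t}$. By Fubini's theorem,
\begin{align*}
\frac1N\int_0^Ne^{-\ii\theta t}(g*\varphi)(t)\,dt=\Big(\int e^{-\ii\theta y}\varphi(y)\,dy\Big)\frac1N\int_0^Ne^{-\ii\theta t}g(t)\,dt+O(N^{-1}).
\end{align*}
Hence $b_\theta=0$ for $\theta\neq0$, and $g*\varphi$ is constant. Replacing $\varphi$ by $j\varphi(j\,\cdot)$ and letting $j\to\infty$ shows that $g$ is constant.
\end{proof}

\begin{lem}\label{lem:shear}
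Let $g_c,m_c,\wt g_j,\wt m_j\in C(\R)$, with $m_1,\dots,m_k$ linearly independent. Suppose that
\begin{align*}
\sum_{c=1}^kg_c(t)\,m_c(v)=\sum_{j=1}^{\tilde k}\wt g_j(t+v)\,\wt m_j(v)\quad\text{for all }t,v\in\R.
\end{align*}
Then each $g_c$ satisfies $Dg_c=0$ for some nonzero $D\in\cR$.
\end{lem}

\begin{proof}
The space $C(\R)$ is a module over the integral domain $\cR$. Let $\mathbb{K}$ be the field of fractions of $\cR$. Suppose that no nonzero $D$ annihilates $g_1$. Then $g_1$ has a nonzero image in the $\mathbb{K}$-vector space $\mathbb{K}\otimes_{\cR}C(\R)$. Hence there is an $\cR$-linear map $\ell:C(\R)\to\mathbb{K}$ with $\ell(g_1)\ne0$. After multiplying $\ell$ by a common denominator, we may assume that all $\rho_c=\ell(g_c)$ and $\wt\rho_j=\ell(\wt g_j)$ belong to $\cR$.

Fix $v$ and apply $\ell$ to both sides of the identity, as functions of $t$. This gives
\begin{align*}
\sum_cm_c(v)\,\rho_c=\delta_v*\sum_j\wt m_j(v)\,\wt\rho_j.
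\end{align*}
The left side is supported in the finite set $S=\bigcup_c\supp\rho_c$. The right side is supported in $v+\wt S$, where $\wt S=\bigcup_j\supp\wt\rho_j$. These sets are disjoint for all but finitely many $v$. Thus $\sum_cm_c(v)\rho_c=0$ for all but finitely many $v$, and by continuity for all $v$. Linear independence gives $\rho_1=0$, a contradiction. The same argument applies to each $g_c$.
\end{proof}

\begin{lem}\label{lem:exp}
If $m$ is non-oscillating and its translates are linearly dependent, then $m(v)=\sum_{j=1}^Jq_j(v)e^{\lambda_jv}$ with real $\lambda_j$ and polynomials $q_j$.
\end{lem}

\begin{proof}
Assume $m\ne0$. There is a real $D\ne0$ with $Dm=0$, and it has at least two support points. Shift $D$ so that its extreme support points are $0$ and $L>0$, and let $\tau$ be the smallest gap between support points. Let $V$ be the real span of the translates of $m$. Every $g\in V$ satisfies $Dg=0$.

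Take $g\in V\setminus\{0\}$ and put $U(t)=\int_t^{t+L}|g|$. Solving $Dg=0$ for its last term and for its first term gives $U(t+h)\le KU(t)$ for $|h|\le\tau$, where $K\ge1$ depends only on $D$. Hence $U(0)>0$ and
\begin{align*}
K^{-1-t/\tau}U(0)\le U(t)\le K^{1+t/\tau}U(0),\quad t\ge0.
\end{align*}
Since $g$ is eventually of one sign, $F_g(\zeta)=\int_0^\infty g(v)e^{-\zeta v}dv$ has a finite abscissa of convergence. Transforming $Dg=0$ gives
\begin{align*}
\chi_D(\zeta)F_g(\zeta)=\sum_aD\{a\}e^{a\zeta}\int_0^ag(v)e^{-\zeta v}\,dv.
\end{align*}
The right side is entire, so $F_g$ extends meromorphically. By (F4), it has a pole at a real zero of $\chi_D$.

The function $\chi_D$ has finitely many real zeros, each of finite order. The principal parts of $F_g$ at these zeros therefore define an injective linear map from $V$ into a finite-dimensional space. By (F3), the complex span of $V$ is spanned by functions $v^je^{\zeta v}$. For each exponent $\zeta$ that occurs, translation invariance gives $\mathrm{Re}\,e^{\zeta v}\in V$. This function has an eventual sign only if $\zeta$ is real.
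\end{proof}

For the next two lemmas, let $\mathbb{H}$ be the reproducing kernel Hilbert space on $\cW\times\R^p$ with kernel $I(w=w')e^{-\|x-x'\|}$. The Fourier transform of $e^{-\|x\|}$ is proportional to $(1+\|\xi\|^2)^{-(p+1)/2}$. Thus $\mathbb{H}$ is a finite direct sum of copies of the Sobolev space $H^{(p+1)/2}(\R^p)$. Since $(p+1)/2>p/2$, pointwise multiplication is a bounded bilinear operation on $\mathbb{H}$. The reproducing property gives $\Delta_n(\vartheta)=\sup_{\|h\|_{\mathbb{H}}\le1}n^{-1}\sum_iR_i(\vartheta)h(W_i,X_i)$. Define
\begin{align}
\Delta(\vartheta)=\sup_{\|h\|_{\mathbb{H}}\le1}\E\big[(\mu-\mu_\vartheta)(W,X)\,\omega(X)\,h(W,X)\big].\label{pop}
\end{align}
Give $\Theta_k$ the topology of convergence of $(\gamma,\eta,a)$ and locally uniform convergence of $(m,\pi)$. By the Arzel\`a--Ascoli theorem, it is a compact metrizable space.

\begin{lem}\label{lem:unif}
Under assumptions B1 and B2, the following hold for each fixed $k$.
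\begin{itemize}
\item[(i)] $\Delta$ is continuous on $\Theta_k$, and $\sup_{\Theta_k}|\Delta_n-\Delta|=O_p(n^{-1/2})$.
\item[(ii)] For each compact $S\subset\R^p$ there is a constant $K_S$ such that, for all $w$, all $\vartheta\in\Theta_k$, and all smooth $\psi$ supported in $S$,
\begin{align*}
\Big|\int(\mu_\vartheta-\mu)(w,x)\,\psi(x)\,dx\Big|\le K_S\|\psi\|_{C^r}\,\Delta(\vartheta).
\end{align*}
\item[(iii)] If $\vartheta\in\Theta_k$, $k\le k^\oo$, and $\Delta(\vartheta)=0$, then $k=k^\oo$, $(\gamma,a,m,\pi)=(\gamma^\oo,a^\oo,m^\oo,\pi^\oo)$, and $\eta\in\cN$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Functions in the unit ball of $\mathbb{H}$ are bounded by one. Hence $|\Delta(\vartheta)-\Delta(\vartheta')|\le\E[|\mu_\vartheta-\mu_{\vartheta'}|\omega]$, and continuity follows by dominated convergence. Let $P_n$ be the empirical measure. For a square-integrable function $Z$ of one observation, the variance formula for an average in a Hilbert space gives
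\begin{align}
\E\sup_{\|h\|_{\mathbb{H}}\le1}|(P_n-P)(Zh)|^2\le\E[Z^2]/n.\label{hilbert}
\end{align}
The functions $\mu_\vartheta(w,\cdot)\omega$, $\vartheta\in\Theta_k$, are bounded in $H^r(\R^p)$. Therefore $\|\mu_\vartheta\omega h\|_{\mathbb{H}}\le K\|h\|_{\mathbb{H}}$ uniformly on $\Theta_k$. Applying (\ref{hilbert}) with $Z=Y\omega(X)$ and with $Z=1$ proves the uniform bound.

(ii) In (\ref{pop}), use the function equal to $\pm\psi/\{\omega f(w,\cdot)\}$ at the given $w$ and zero elsewhere. By B1, its norm is at most $K_S\|\psi\|_{C^r}$.

(iii) By (ii) and continuity, $\mu_\vartheta=\mu$. Theorem~\ref{thm:number} gives $k=k^\oo$ and $\nu=\delta_b$ for some $b$. The scale is fixed by $\gamma_1=1$. At each $w$, the true intercepts are distinct and no $\pi_c^\oo(w,\cdot)$ vanishes identically. The ordering thus gives $a_c(w)=a_c^\oo(w)+b$, and $a_1(w_0)=0$ gives $b=0$. Now (\ref{split}) gives $m=m^\oo$ and $\pi=\pi^\oo$, so $\eta\in\cN$.
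\end{proof}

The last lemma is an inverse bound. We prove it by normalizing a sequence that would violate it, a standard device for finite mixtures \citep{chen}. Here the unknown functions must also be eliminated, which we do through a rank condition and a shift condition.

\begin{lem}\label{lem:stab}
Under assumptions B1--B3, there is a constant $K$ such that, for all $\vartheta\in\Theta_{k^\oo}$,
\begin{align*}
d(\vartheta):=\|\gamma-\gamma^\oo\|+\max_{c,w}|a_c(w)-a_c^\oo(w)|+\dist(\eta,\cN)\le K\Delta(\vartheta).
\end{align*}
\end{lem}

\begin{proof}
We omit the superscript $\oo$, and we omit $w$ when it is fixed. Suppose that $d(\vartheta_n)>n\Delta(\vartheta_n)$ for a sequence $\vartheta_n=(\gamma_n,\eta_n,a_n,m_n,\pi_n)$. Since $d$ is bounded, $\Delta(\vartheta_n)\to0$. By compactness and Lemma~\ref{lem:unif}, we may assume that $\vartheta_n\to(\gamma,\eta,a,m,\pi)$ for some $\eta\in\cN$.

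\emph{Normalization.} The $\pi_c$ are constant along $\eta$, so their restrictions to the hyperplane $\gamma^\perp$ are linearly independent. Choose $h_1,\dots,h_k\in C_c^\infty(\gamma^\perp)$ with $\int h_i\pi_c=I(i=c)$. Summing over $c$ gives $\int h_i=1$. The matrix $(\int h_i\pi_{nc})_{i,c}$ has unit row sums and tends to $I_k$. For large $n$, its inverse $J_n=J_n(w)$ exists and has the same two properties.

Let $\bar\eta_n$ be the point of $\cN$ nearest to $\eta_n$, and put $\epsilon_n=d(\vartheta_n)+\max_w\|J_n(w)-I_k\|$. Then $0<\epsilon_n\to0$ and $\Delta(\vartheta_n)=o(\epsilon_n)$. Along a subsequence,
\begin{align*}
\frac{\gamma_n-\gamma}{\epsilon_n}\to b,\quad\frac{\eta_n-\bar\eta_n}{\epsilon_n}\to u,\quad\frac{a_{nc}(w)-a_c(w)}{\epsilon_n}\to\alpha_c(w),\quad\frac{J_n(w)-I_k}{\epsilon_n}\to\Lambda(w),
\end{align*}
and these limits are not all zero. We have $b_1=0$ and $\alpha_1(w_0)=0$, and the rows of $\Lambda(w)$ sum to zero. The vector $u$ is orthogonal to the linear space $\cN-\eta$. From $\gamma_n^\top\eta_n=\gamma^\top\bar\eta_n=1$ we get $\gamma^\top u=-b^\top\eta$. We show that all the limits vanish.

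\emph{Expansion.} For $(s,v)\in\gamma^\perp\times\R$, let $T_n(s,v)=s+(v-\gamma_n^\top s)\eta_n$. These linear maps converge to the isomorphism $(s,v)\mapsto s+v\eta$. By (\ref{neutral}),
\begin{align}
G_n(s,v)&:=\mu_{\vartheta_n}(T_n(s,v))=\sum_c\pi_{nc}(s)\,m_n(v+a_{nc}),\label{Gn}\\
\mu(T_n(s,v))&=\sum_c\pi_c\big(s+(v-\gamma_n^\top s)(\eta_n-\bar\eta_n)\big)\,m\big(a_c+(v-\gamma_n^\top s)\gamma^\top\eta_n\big).\nonumber
\end{align}
Put $G(s,v)=\sum_c\pi_c(s)m(v+a_c)$. Since $r\ge2$, the true functions are continuously differentiable. Hence $\mu\circ T_n=G+\epsilon_n\dot G+o(\epsilon_n)$ locally uniformly, where
\begin{align*}
\dot G(s,v)=\sum_c\Big\{v\,\partial_u\pi_c(s)\,m(v+a_c)+(v\gamma^\top u-b^\top s)\,\pi_c(s)\,m'(v+a_c)\Big\}
\end{align*}
and $\partial_u$ is the derivative in direction $u$. Write $\langle\cdot,\cdot\rangle$ for the integral of a product. A change of variables and Lemma~\ref{lem:unif}(ii) give
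\begin{align}
\langle G_n,\psi\rangle=\langle G,\psi\rangle+\epsilon_n\langle\dot G,\psi\rangle+o(\epsilon_n).\label{weak}
\end{align}
This holds uniformly over smooth $\psi$ with support in a fixed compact set and bounded $C^r$ norm.

\emph{The rank condition.} By (\ref{first}), the $3k$ functions $m(v+a_c)$, $vm(v+a_c)$, and $m'(v+a_c)$ are linearly independent. Their integrals against a function in $C_c^\infty(\R)$ can therefore be prescribed freely. Choose $g_1,\dots,g_k\in C_c^\infty(\R)$ with $\langle m(v+a_c),g_j\rangle=I(j=c)$. Let $h_0$ and $g_0$ be any test functions orthogonal to all $\pi_c$ and to all $m(v+a_c)$, respectively.

By (\ref{Gn}), the matrix $(\langle G_n,h_i\otimes g_j\rangle)_{0\le i,j\le k}$ has rank at most $k$. The corresponding matrix for $G$ is $\mathrm{diag}(0,1,\dots,1)$. By (\ref{weak}), the determinant of the former is $\epsilon_n\langle\dot G,h_0\otimes g_0\rangle+o(\epsilon_n)$. Consequently,
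\begin{align*}
0=\langle\dot G,h_0\otimes g_0\rangle=\sum_c\Big\{\langle\partial_u\pi_c,h_0\rangle\langle vm(v+a_c),g_0\rangle-\langle(b^\top s)\pi_c,h_0\rangle\langle m'(v+a_c),g_0\rangle\Big\}.
\end{align*}
Varying $g_0$ and then $h_0$ shows that, on $\gamma^\perp$, each $\partial_u\pi_c$ and each $(b^\top s)\pi_c$ lies in the span of $\pi_1,\dots,\pi_k$. In particular, $b^\top s=\sum_c(b^\top s)\pi_c(s)$ is bounded on $\gamma^\perp$. Thus $b$ is a multiple of $\gamma$, and $b_1=0$ gives $b=0$. It follows that $\gamma^\top u=0$. We also obtain
\begin{align}
\partial_u\pi_j=\sum_i\Xi_{ij}\pi_i\ \text{ on }\gamma^\perp,\qquad\Xi_{ij}=\langle\partial_u\pi_j,h_i\rangle.\label{Xi}
\end{align}
The rows of $\Xi$ sum to zero because $\sum_j\pi_j=1$.

\emph{The shift condition.} By (\ref{Gn}) and the definition of $J_n$, for each $g\in C_c^\infty(\R)$ and each $(w,c)$,
\begin{align*}
\langle m_n,g\rangle=\sum_{i=1}^k(J_n)_{ci}\,\big\langle G_n,\,h_i\otimes g(\cdot+a_{nc})\big\rangle.
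\end{align*}
Substituting (\ref{weak}) shows that $\langle m_n-m,g\rangle/\epsilon_n$ converges to the integral of $g$ against
\begin{align}
\sum_{j=1}^k\big\{\Lambda_{cj}+(v-a_c)\Xi_{cj}\big\}\,m(v+a_j-a_c)-\alpha_cm'(v).\label{tangent}
\end{align}
The function (\ref{tangent}) is therefore the same for all $(w,c)$. By (\ref{first}), so are its three coefficient measures.

The coefficient of $m'$ gives $\alpha_c(w)=\alpha_1(w_0)=0$. The coefficient of $v$ is $\sum_j\Xi_{cj}\delta_{a_j-a_c}$. This measure is supported in $[0,\infty)$ when $c=1$ and in $(-\infty,0]$ when $c=k$, so it is a multiple of $\delta_0$. Its total mass is zero, so it vanishes. As the intercepts are distinct, $\Xi=0$. The same argument applied to $\sum_j\Lambda_{cj}\delta_{a_j-a_c}$ then gives $\Lambda=0$.

By (\ref{Xi}) and invariance along $\eta$, we have $\partial_u\pi_j(w,\cdot)=0$ on $\R^p$ for all $j$ and $w$. Since $\gamma^\top u=0$, this means that $u\in\cN-\eta$, and so $u=0$. All the limits vanish, a contradiction.
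\end{proof}

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

\subsection{Sufficiency}

Assume (\ref{tf}), so that in particular the translates of $m$ are linearly independent. Let $(\gamma,m,\Pi)$ be irreducible, and let $(\wt\gamma,\wt m,\wt\Pi)$ represent the same $\mu$. Denote their neutral directions by $\eta$ and $\wt\eta$.

\emph{Step 1: the slopes are proportional.} Fix $w$ and omit it. Suppose that the nonzero vectors $\gamma$ and $\wt\gamma$ are not proportional. Choose $u$ with $\gamma^\top u=1$ and $\wt\gamma^\top u=0$. For every positive integer $j$ and every real $t$,
\begin{align*}
\mu(ju+t\wt\eta)=\big(\wt\Pi_{ju}\wt m\big)(t).
\end{align*}
The left side is a convex combination of the values $m(j+t\gamma^\top\wt\eta+a_c)$. As $j\to\infty$, it tends to $L=\lim_{v\to\infty}m(v)$. The probability measures $\wt\Pi_{ju}$ are supported in a fixed finite set, so a subsequence converges to a probability measure $Q$. Hence $L$ is finite and $Q\wt m\equiv L$. For every $x$, it follows that
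\begin{align*}
\sum_bQ\{b\}\,\mu(x+b\wt\eta)=\big(\wt\Pi_xQ\wt m\big)(\wt\gamma^\top x)=L.
\end{align*}
Now take $x=v\eta$ and evaluate the left side with the first representation. This gives $Q'm\equiv L$ for the probability measure
\begin{align*}
Q'=\sum_bQ\{b\}\,\delta_{b\gamma^\top\wt\eta}*\Pi_{b\wt\eta}.
\end{align*}
The nonzero measure $(\delta_1-\delta_0)*Q'$ then annihilates $m$, a contradiction. After rescaling, we may assume that $\wt\gamma=\gamma$ and $\gamma^\top\wt\eta=1$.

\emph{Step 2: $\Pi$ is constant along $\wt\eta$.} Put $u=\eta-\wt\eta$, so that $\gamma^\top u=0$. Fix $w$ and $x\in\gamma^\perp$. Merge any classes of the first representation that have equal intercepts at $w$. Let $g_c(t)=\pi_c(w,x+tu)$ and $\wt g_j(t)=\wt\pi_j(w,x+tu)$. Evaluating $\mu$ at the point $x+tu+v\eta=x+(t+v)u+v\wt\eta$ gives
\begin{align}
\sum_cg_c(t)\,m(v+a_c)=\sum_j\wt g_j(t+v)\,\wt m(v+\wt a_j).\label{shear}
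\end{align}
By Lemma~\ref{lem:shear}, each $g_c$ is annihilated by a nonzero element of $\cR$.

Define $P_\theta=\sum_cM_\theta(g_c)\delta_{a_c}$ and $\wt P_\theta=\sum_jM_\theta(\wt g_j)\delta_{\wt a_j}$. Applying $M_\theta$ to (\ref{shear}) in the variable $t$ and using (\ref{shift}), we obtain
\begin{align}
P_\theta m=e^{\ii\theta v}\,\wt P_\theta\wt m,\quad\theta\in\R.\label{freq}
\end{align}
Fix $\theta\ne0$ and define $D\in\cR$ by $D\{a\}=e^{-\ii\theta a}\wt P_0\{a\}$. Then $D\ne0$, because $\wt P_0$ has total mass one. Also $D(e^{\ii\theta v}g)=e^{\ii\theta v}\wt P_0g$ for every function $g$. Using (\ref{freq}) at $\theta$ and at $0$ eliminates $\wt m$:
\begin{align*}
(D*P_\theta)m=e^{\ii\theta v}\,\wt P_\theta\wt P_0\wt m=e^{\ii\theta v}\,(\wt P_\theta*P_0)m.
\end{align*}
Condition (\ref{tf}) gives $D*P_\theta=0$, and hence $P_\theta=0$. Thus
\begin{align}
M_\theta(g_c)=0\quad\text{for all }c\text{ and all }\theta\ne0.\label{noperiod}
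\end{align}
By Lemma~\ref{lem:const}, each $g_c$ is constant. Since $\R^p=\gamma^\perp\oplus\R\eta$ and $\Pi$ is constant along $\eta$, it follows that $\Pi$ is constant along $u$ at every point. It is therefore constant along $\wt\eta=\eta-u$.

\emph{Step 3: the representations differ by a splitting.} Write $z=(w,x)$. Both $\Pi$ and $\wt\Pi$ are constant along $\wt\eta$. Moving $x$ in that direction shows that
\begin{align}
\Pi_zm=\wt\Pi_z\wt m\ \text{ on }\R,\quad\text{for every }z.\label{channel}
\end{align}
For any $z$ and $z'$, it follows that $(\wt\Pi_{z'}*\Pi_z)m=(\wt\Pi_{z'}*\wt\Pi_z)\wt m=(\wt\Pi_z*\Pi_{z'})m$. Linear independence of the translates gives $\wt\Pi_{z'}*\Pi_z=\wt\Pi_z*\Pi_{z'}$. The meromorphic function $H=\chi_{\wt\Pi_z}/\chi_{\Pi_z}$ therefore does not depend on $z$. By irreducibility it is entire, and by (F1) it is an exponential sum.

Group the terms of $H$ by the imaginary parts of their exponents. Multiplication by $\chi_{\Pi_z}$ preserves these imaginary parts and annihilates no nonzero group. Since $\chi_{\wt\Pi_z}$ has only real exponents, so does $H$. Thus $H=\chi_\nu$ for some $\nu\in\cR$, and $\wt\Pi_z=\nu*\Pi_z$. The measure $\nu$ is real with total mass one, because $H$ is real on $\R$ and $H(0)=1$.

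By (\ref{channel}), $m-\nu\wt m$ belongs to $\{g\in C(\R):\Pi_zg=0\text{ for all }z\}$. This subspace is closed and translation invariant. It contains no function $e^{\zeta v}$, since $\zeta$ would be a common zero of the $\chi_{\Pi_z}$. By (F2) it is trivial, so $m=\nu\wt m$. This proves (\ref{split}).

\subsection{Necessity}

Suppose that $D_1m=e^{\ii\theta v}D_2m$ with $\theta\ne0$ and $(D_1,D_2)\ne(0,0)$. Exchanging the two measures and changing the sign of $\theta$ if needed, assume that $D_1\ne0$. The operator defined by $\delta_{2\pi/\theta}-\delta_0$ commutes with multiplication by $e^{\ii\theta v}$. After convolving both measures with it, we may also assume that $D_1$ and $D_2$ have total mass zero.

Let $S=\supp D_1\cup\supp D_2$. Choose a probability measure $Q$ with support $S$ such that $\chi_Q$ and $\chi_{D_1}$ have no common zero. This is possible because $\chi_{D_1}$ has countably many zeros, and each excludes only a proper affine subset of the simplex on $S$. Let $\cW$ be a single point, $p=2$, and $\gamma=(1,0)^\top$. For small $\epsilon>0$, define the probability measures
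\begin{align*}
\Pi_x=Q+\epsilon\,\mathrm{Re}\big(e^{\ii\theta x_2}D_1\big)\quad\text{and}\quad\wt\Pi_x=Q+\epsilon\,\mathrm{Re}\big(e^{\ii\theta(x_1+x_2)}D_2\big).
\end{align*}
Their neutral directions include $(1,0)^\top$ and $(1,-1)^\top$, respectively. The assumed relation gives $(\Pi_xm)(x_1)=(\wt\Pi_xm)(x_1)$ for all $x$. Hence $(\gamma,m,\Pi)$ and $(\gamma,m,\wt\Pi)$ represent the same $\mu$. The complex span of the $\Pi_x$ contains $Q$ and $D_1$, so the first representation is irreducible.

The slopes are equal, so no rescaling is available. Suppose that $\wt\Pi_x=\nu*\Pi_x$ with $\nu\ne0$. Then $\nu*\Pi_x$ is constant along two independent directions, and hence constant on $\R^2$. Since $\cR$ has no zero divisors, $\Pi_x$ is constant, which contradicts $D_1\ne0$. Therefore $m$ is not identifying. \qed

\section{Proof of Theorem \ref{thm:tame}}\label{app:tame}

For each real $b$, the function $m-b$ has an eventual sign. Hence $m$ has a limit in $[-\infty,\infty]$, and Theorem~\ref{thm:char} applies. The translates of an exponential polynomial span a finite-dimensional space, so such a function violates (\ref{tf}).

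Now let $m$ not be of the stated form. By Lemma~\ref{lem:exp}, its translates are linearly independent. Suppose that $D_1m=e^{\ii\theta v}g$, where $g=D_2m$ and $\theta\ne0$. The function
\begin{align*}
\mathrm{Im}\big\{(D_1m)(v)\,\overline{g(v)}\big\}=\sin(\theta v)\,|g(v)|^2
\end{align*}
is a real quadratic polynomial in translates of $m$. It has arbitrarily large zeros, so it is eventually zero. By continuity, $g$ vanishes on a right half-line.

We finish with the half-line argument of \citet{hrt}. Applying $D_2$ to the relation gives $D_1g=D_2(e^{\ii\theta v}g)$, that is,
\begin{align*}
\sum_a\big(D_1\{a\}-D_2\{a\}e^{\ii\theta(v+a)}\big)\,g(v+a)=0.
\end{align*}
Suppose that $g\ne0$. Let $b=\sup\supp g$, and let $a_0$ be the smallest point of $\supp D_1\cup\supp D_2$. When $v+a_0$ is near $b$, all terms with $a>a_0$ vanish. The coefficient of $g(v+a_0)$ has at most isolated zeros. Thus $g$ vanishes near $b$, a contradiction. Hence $D_2m=D_1m=0$, and so $D_1=D_2=0$. \qed

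\section{Proof of Theorem \ref{thm:number}}\label{app:number}

(i) Under A2, this is Theorem~\ref{thm:char}. The proof of sufficiency used (\ref{tf}) only to obtain (\ref{noperiod}) and the linear independence of the translates of $m$. Under A3, each $g_c$ converges at infinity, which gives (\ref{noperiod}). Under A1 and A3, we also have $M_\theta(m)=0$ for all $\theta\ne0$. Since $m$ is nonconstant, Lemma~\ref{lem:const} shows that its translates are linearly independent.

(ii) If $\nu$ is a point mass, then $\chi_{\wt\Pi_z}$ and $\chi_{\Pi_z}$ have the same zeros. Conversely, if $\wt\Pi$ is irreducible, then $\chi_\nu$ has no zeros. By the Hadamard factorization theorem it is a single exponential, so $\nu$ is a point mass.

(iii) Take $w$ as in A4. The span of $\{\Pi_{w,x}:x\in\R^p\}$ contains each $\delta_{a_c(w)}$. Hence the span of $\{\wt\Pi_{w,x}:x\in\R^p\}$ contains each $\nu*\delta_{a_c(w)}$. The competing intercepts at $w$ therefore include the sumset $\supp\nu+\{a_1(w),\dots,a_k(w)\}$. This set has at least $|\supp\nu|+k-1$ elements. \qed

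\section{Proof of Theorem \ref{thm:est}}\label{app:est}

Since $\Delta(\vartheta^\oo)=0$, Lemma~\ref{lem:unif}(i) gives
\begin{align}
\Delta_n\big(\wh\vartheta_{k^\oo}\big)\le\Delta_n(\vartheta^\oo)=O_p\big(n^{-1/2}\big).\label{fit}
\end{align}
Hence $\mathrm{IC}(k^\oo)<(k^\oo+1)\log n/n$ with probability tending to one. On this event, $\mathrm{IC}(k)>\mathrm{IC}(k^\oo)$ for all $k>k^\oo$ simultaneously. For each $k<k^\oo$, compactness and Lemma~\ref{lem:unif} show that $\mathrm{IC}(k)$ converges in probability to $\min_{\Theta_k}\Delta^2>0$. Therefore $P(\hat k=k^\oo)\to1$.

By (\ref{fit}) and Lemma~\ref{lem:unif}(i), $\Delta(\wh\vartheta_{k^\oo})=O_p(n^{-1/2})$. Lemma~\ref{lem:stab} then gives the stated rate. Finally, by compactness, the continuous function $\Delta$ is bounded away from zero outside any open neighborhood of its zero set in $\Theta_{k^\oo}$. Lemma~\ref{lem:unif}(iii) describes that set, and the locally uniform consistency of $\wh m$ and $\wh\pi$ follows. \qed

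\end{document}
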